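# Optimal Distributed Seedings for k-Means in Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

After $t$ rounds with oversampling factor $\ell$, the guarantee for `k-means‖` contains an additive error of order $(k/\ell)^t$ times the variance. Bachem, Lucic and Krause showed that this algorithm cannot avoid an additive error. We determine what an arbitrary algorithm can achieve. For $m$ machines, $t$ rounds, dimension $d=\Omega(\log k)$ and any small additive error, we find the optimal number of broadcast bits up to logarithmic factors. Without additive error, it is

$$\max\Big\{kd,\ km^{1/t},\ \min\big\{k(md)^{1/t},\,(kmd)^{t/(2t-1)}\big\}\Big\}.$$

Above this threshold, a $(1+\epsilon)$-approximation with exactly $k$ centers is possible. Below it, no finite approximation factor is. The rate $(k/\ell)^t$ turns out to be optimal for low-dimensional data on many machines, and it can be improved by a factor of at least $d^{t-1}$ in high dimension. In part of the parameter range, our protocol sends random linear combinations of points in place of the points themselves.

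## 1. Introduction

When a data set is spread over many machines, a clustering algorithm pays for every bit it sends and for every round of synchronization. The two costs can be traded against each other. `k-means++` (Arthur & Vassilvitskii, 2007) communicates only $k$ points, but takes $k$ rounds. Collecting a summary from each of $m$ machines takes one round, but communicates about $mk$ points.

`k-means‖` (Bahmani et al., 2012) is the usual compromise. Bachem et al. (2017) proved that a constant number of its rounds gives a good seeding up to an additive error, and that the algorithm really incurs such an error. Their hard instance, however, has only $2(t+1)$ points, which another algorithm could simply collect. This leaves open whether the additive error is a cost of having few rounds or only a weakness of one sampling rule.

**Our contributions.** We determine the tradeoff between rounds, communication and additive error over all protocols. With $B$ bits and many machines, the best possible error is $d(k/B)^t$ times the variance. It falls faster once every machine can afford to send a point, and it drops to zero once it reaches $1/m$. All of this holds up to logarithmic factors in $B$.

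The upper bound is a protocol that uses exactly $t$ rounds and has multiplicative error $1+\epsilon$. The lower bound is unconditional. It allows arbitrary messages, unlimited computation, any finite approximation factor and far more than $k$ output centers.

## 2. Background & related work

**k-Means clustering.** For a multiset $\mathcal X$ and centers $C$, let $\phi_{\mathcal X}(C)=\sum_{x\in\mathcal X}\mathrm d(x,C)^2$. For a weighted set, each term is multiplied by its weight. The minimum over $k$ centers is $\phi_{\rm OPT}(\mathcal X)$, and the minimum over one center is $\mathrm{Var}(\mathcal X)$.

**`k-means‖` seeding.** In each of $t$ iterations, this algorithm adds every point $x$ to $C$ independently with probability $\min\{1,\ell\,\mathrm d(x,C)^2/\phi_{\mathcal X}(C)\}$. For $\ell\ge k$, Bachem et al. (2017) prove

$$\mathbb E[\phi_{\mathcal X}(C)]\le 2\Big(\frac{k}{e\ell}\Big)^t\mathrm{Var}(\mathcal X)+26\,\phi_{\rm OPT}(\mathcal X).\tag{1}$$

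Makarychev et al. (2020) improve the constant, and Rozhoň (2020) gives a sharp bound on the number of iterations that this algorithm needs.

**Distributed protocols.** The data consist of $n\ge k$ points of $\{-\Delta,\dots,\Delta\}^d$, split arbitrarily into $\mathcal X_1,\dots,\mathcal X_m$. The machines have shared randomness and a blackboard. In each of $t$ rounds, every machine may write one message, which can depend on its data and on the earlier rounds. A nonempty message costs its length plus $\lceil\log_2(mt)\rceil$ header bits. Silence and reading are free. The output is computed from the blackboard and the shared randomness. Equivalently, the machines upload to a coordinator whose replies are free.

All parameters are public, and so is a bound $V\ge\phi_{\mathcal X}(\{0\})$. For standardized data one may take $V=\mathrm{Var}(\mathcal X)$. For $\delta\in[0,1]$, an *$(\alpha,\delta)$-protocol* returns $k$ centers that satisfy

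$$\phi_{\mathcal X}(C)\le\alpha\,\phi_{\rm OPT}(\mathcal X)+\delta V$$

with probability at least $2/3$. Its *cost* is the expected number of bits on the worst input. For $\delta=0$ no knowledge of the variance is needed. Unlike the iteration count in (1), our round count includes all exchanges used for normalizers and weights. The notation $\tilde O$ hides factors polynomial in $t$, $1/\epsilon$ and $\log(ndm\Delta)$.

**Other related work.** Coreset methods such as that of Balcan et al. (2013) use few rounds and send at least $mk$ points. Ene et al. (2011) and Hess et al. (2022) use $O(1/\gamma)$ rounds and about $kn^{\gamma}$ points. On a blackboard, Chen et al. (2016) obtain a constant factor with $\tilde O(m+kd)$ bits in logarithmically many rounds. Cohen-Addad et al. (2026) improve this to $1+\epsilon$, again with a number of rounds that grows with $n$. Czumaj et al. (2026) obtain a constant factor in constant rounds in the MPC model, where the entire data set may be reshuffled in each round.

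The closest lower bound is due to Braverman & Oshman (2017). They show that $m$-party set disjointness on a universe of size $k$ needs $\tilde\Omega(km^{1/t}/t^4)$ bits in $t$ rounds. Our term $km^{1/t}$ is the clustering analogue of theirs and has the same cause: a machine does not know how many others share an item. The joint dependence on $d$, $m$ and $\delta$ needs further arguments in both directions.

**Techniques that we use.** Our importance scores are the radii of Mettu & Plaxton (2003), used for sensitivity sampling (Feldman & Langberg, 2011) with terminal embeddings as in Huang & Vishnoi (2020). Matching a sampling rate to a grid scale comes from streaming algorithms (Frahling & Sohler, 2005; Braverman et al., 2017). Projecting before communicating appears in Cohen et al. (2015). We also use the sampling argument of Gärtner & Welzl (2001), sketched regression (Sarlós, 2006) with block-diagonal sketches (Srinivasa et al., 2020), and the Hellinger method of Bar-Yossef et al. (2004) and Jayram (2009).

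## 3. Intuition and key results

Let $M=\min\{m,1/\delta\}$. For a budget of $B\ge kd$ bits, define

$$\lambda=\frac Bk,\qquad a=\max\Big\{1,\frac{B}{md}\Big\},\qquad \Gamma(B)=\lambda^t\min\Big\{1,\frac{a^{t-1}}{d}\Big\}.\tag{2}$$

The smallest $B\ge kd$ with $\Gamma(B)\ge M$ is

$$B^*=\max\Big\{kd,\ kM^{1/t},\ \min\big\{k(Md)^{1/t},\ (k^td^tm^{t-1}M)^{1/(2t-1)}\big\}\Big\}.\tag{3}$$

We show that $B^*$ is the optimal cost.

### 3.1. An optimal protocol

**Theorem 1.** *For every $\epsilon\in(0,1)$ and $t\ge1$, there is a $t$-round $(1+\epsilon,\delta)$-protocol of cost $\tilde O(B^*)$.*

**Where the formula comes from.** Suppose that there are $k$ distinct points, each held by between $1$ and $M$ machines. A random projection gives every point a short name. The budget allows each point to be named $\lambda$ times per round. If the machines speak with geometrically increasing probabilities, each round lowers the multiplicity of the undiscovered points by a factor $\lambda$. The last round must carry $d$ coordinates per point, so it gains only $\lambda/d$. This gives the condition $\lambda^t/d\ge M$.

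When $a>1$, one can do better. Call the sum of the inverse multiplicities of a machine's points its *share*. The shares add up to $k$. If every machine sends somewhat more random linear combinations of its points than its share, the coordinates can be decoded jointly.

For this, a machine only needs to know its share up to an additive $a$. It therefore suffices to examine a random $1/a$ fraction of space, where the same budget gains a factor $\lambda a$ per round. The names still require $\lambda^t\ge M$, while the coordinates now require only $(\lambda a)^{t-1}\lambda/d\ge M$.

Algorithms 1 and 2 carry out this plan for arbitrary data. They use:

- a sufficiently large polynomial $L$ in $1/\epsilon$ and $\log(ndm\Delta)$;
- a shared random projection $\Psi$ to $d'=O(\epsilon^{-2}\log n)$ dimensions;
- the rates $\mathcal T=\{4^{-j}:0\le j\le\lceil\log_4n\rceil\}$;
- initial scores $\theta_0(x)$, which need no communication and are defined after Lemma 1.

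> **Algorithm 1** One probe
>
> **Require:** marking rate $h$, sampling rate $\tau$, scale $\rho$
>
> 1. Cover $\mathbb R^{d'}$ by a randomly shifted grid of cubes of diameter $\rho$. Mark each cube independently with probability $h$. Both steps use shared randomness.
> 2. Declare $x$ *open* if $\theta_0(x)\ge\tau$ and $\Psi x$ lies in a marked cube.
> 3. In round $j=1,\dots,t-1$:
>    - Each open point writes the name of its cube with probability $p_j\tau$, where $p_j=\min\{1/(2t),(\lambda/h)^j/M\}$.
>    - Close all points in the cubes written.
>    - If this probe has written more than $L^2kh$ distinct cubes, *halt* it and close all points.

> **Algorithm 2** Seeding in $t$ rounds
>
> 1. For each $\tau\in\mathcal T$ and each power of two $\rho\in[\epsilon/(8n),nd\Delta]$, run $L$ probes with $h=1$. If $a>1$, also run $L$ probes with $h=1/a$. All probes are independent and run in parallel.
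> 2. Let $\hat\theta(x)$ be the sum of $\tau$ over the probes with $h=1$ in which $x$ is still open. If $a>1$, let $u_i$ be the corresponding sum over all $x\in\mathcal X_i$ and all probes with $h=1/a$.
> 3. Keep each $x$ independently with probability $q_x=\min\{1,L\hat\theta(x)\}$, rounded up to a power of $4$ if nonzero. Give it weight $w_x=1/q_x$. Call the sample $Y=\bigcup_iY_i$.
> 4. If $a=1$, write $Y$ with its weights in round $t$ and return its optimal $k$ centers.
> 5. If $a>1$, machine $i$ sets $N_i=\lceil La(1+u_i)\rceil$. In round $t$ it writes $(\Psi x,w_x)$ for all $x\in Y_i$, and $(L+1)N_i$ sums $\sum_{x\in Y_i}\pm\sqrt{w_x}\,x$ with independent shared random signs. Decode by Lemma 4.

The theorem concerns communication. Local optimization is done exhaustively, and we make no claim about running time.

**Comparison to previous results.** Since `k-means‖` sends $B\approx\ell d$ bits, (1) corresponds to $\delta\approx(kd/B)^t$. For $t\ge2$, the optimal values are as follows, up to logarithmic factors in $B$.

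| Budget $B\ge kd$ | Optimal additive error $\delta$ |
|---|---|
| $B\le md$ | $d\,(k/B)^t$ |
| $md\le B\le md^{t/(t-1)}$ | $d\,(k/B)^t\,(md/B)^{t-1}$ |
| $B\ge md^{t/(t-1)}$ | $(k/B)^t$ |
| whenever the entry above is at most $1/m$ | $0$ |

In particular, for $d\ge2$, a $(1+\epsilon)$-approximation with $\tilde O(kd)$ bits takes only $1+\lceil\log m/\log d\rceil$ rounds. This is a constant whenever $m$ is polynomial in $d$.

For an example of the middle regime, take $k=m$, $d=\sqrt m$, $t=2$ and $\delta=0$. Sending points in the last round, as in step 4, costs $m^{7/4}$ bits. The optimum is $m^{5/3}$.

### 3.2. A hard instance for all protocols

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $k\ge C_0$, $d\ge C_0\log k$, $0\le\delta\le1/C_0$, $n\ge kM$ and $t\ge1$. For a suitable $V$, every $t$-round $(\alpha,\delta)$-protocol with $\alpha<\infty$ has cost at least $B^*/(C_0t)$. This holds for mean-zero data in $\{-1,0,1\}^d$, even if the protocol may return $2^{d/100}$ centers.*

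A guarantee with error $\delta\,\mathrm{Var}(\mathcal X)$ implies one with error $\delta V$, so the theorem covers it too.

In the hard instance, each item has a hidden frequency chosen from a geometric sequence. We show that a round can resolve only one frequency level. In addition, a few *special* machines hold private points in place of their rarest shared points. These machines must send long messages in the last round. No machine can tell by then whether it is special, so many ordinary machines must do the same.

## 4. Theoretical analysis

### Proof of Theorem 1

Lemma 1 introduces importance scores, and Lemma 2 shows that sampling by them preserves costs. Lemma 3 shows that the probes estimate the scores within budget. Lemma 4 decodes the last round.

We take $B=B^*$. Since $\Gamma(kmd)\ge m$, we have $B\le kmd$ and hence $a\le k$. We may assume that $\epsilon$ is below a small absolute constant and that $0<V\le nd\Delta^2$.

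Let $\Psi$ have independent entries $\pm1/\sqrt{d'}$. With probability $0.99$, it preserves all squared distances within $\mathcal X$ up to a factor $1\pm\epsilon$ (Achlioptas, 2003). We then call $\Psi$ *good*. The cost of a weighted set about its centroid is a nonnegative combination of squared pairwise distances, so a good $\Psi$ preserves such costs as well.

For the analysis, define
$$F=\big(\phi_{\rm OPT}(\mathcal X)+\delta V+\epsilon^2\big)/k.$$
Let $\theta(x)$ be the largest $\tau\in\mathcal T$ such that at most $1/\tau$ points of $\mathcal X$ lie within distance $\sqrt{\tau F}$ of $x$. Put $r(x)=\sqrt{\theta(x)F}$ and $s_i=\sum_{x\in\mathcal X_i}\theta(x)$. More than $1/(4\theta(x))$ points lie within distance $2r(x)$ of $x$. This follows from maximality, and is trivial when $\theta(x)=1$.

**Lemma 1.** *(a) If $x\in A\subseteq\mathcal X$, $\Phi\ge\phi_A(\{c\})$ and $0<F'\le F$, then*
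$$\theta(x)\le\frac2{|A|}+\frac{2\|x-c\|^2+4\Phi/|A|}{F'}.\tag{4}$$
*The right side sums to at most $2+6\Phi/F'$ over $A$. In particular, $\sum_x\theta(x)\le8k$.*

*(b) $\mathcal X$ can be partitioned into groups $G$ with anchors $c_G$ such that, for every $x\in G$,*
$$|G|\ge\frac1{4\theta(x)},\qquad\|x-c_G\|\le4r(x),\qquad\phi_G(\{c_G\})\le20|\mathcal T|\,|G|\,r(x)^2.$$

*Proof.* (a) At least half of $A$ lies within distance $s=\sqrt{2\Phi/|A|}$ of $c$. So either $r(x)<\|x-c\|+s$ or $\theta(x)\le2/|A|$. Both cases give (4). The last claim follows by applying (4) to the optimal clusters with $F'=F$.

(b) Scan the points by nondecreasing $\theta$. Make $x$ a *leader* unless an earlier leader is within distance $4r(x)$. The *core* of a leader $c$ consists of the points within distance $2r(c)$ of it. Cores are disjoint. Every core point $y$ has $\theta(y)\ge\theta(c)$. Otherwise $r(y)\le r(c)/2$, and a leader scanned before $c$ would lie within $4r(y)+2r(c)\le4r(c)$ of $c$.

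Attach each point $x$ outside the cores to a leader $c$ with $\theta(c)\le\theta(x)$ and $\|x-c\|\le4r(x)$. For each leader $c$ and each $\tau$, consider the attached points with score $\tau$. If there are at least $1/(4\tau)$ of them, they form a group. Otherwise they join the group of the core. All these groups have anchor $c$.

The first two properties are immediate, and so is the third for groups without a core. A group with a core has cost at most $4r(c)^2|G|+4|\mathcal T|F$. Since $F\le4|G|r(c)^2$, the third property follows. ∎

The initial score $\theta_0(x)$ is the right side of (4), with the following choices.

- If $M=m$, machine $i$ uses the clusters of an optimal solution for $\mathcal X_i$, their costs, and $F'=(\phi_{\rm OPT}(\mathcal X_i)+\epsilon^2)/k$.
- Otherwise, it uses $A=\mathcal X$, $c=0$, $\Phi=V$ and $F'=\delta V/k$.

In both cases $\theta_0\ge\theta$ and $\sum_x\theta_0(x)\le8kM$.

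**Lemma 2.** *Keep each $x$ independently with probability $q_x\ge\min\{1,L\theta(x)\}$ and weight $w_x=1/q_x$. With probability $0.99$, the sample $Y$ satisfies the following.*

1. *For every group, $w(G\cap Y)=(1\pm\epsilon)|G|$ and $\phi_{G\cap Y}(\{c_G\})\le2\phi_G(\{c_G\})+F$.*
2. *For every machine, $\sum_{x\in Y_i}w_x\theta(x)\le2s_i+1$.*
3. *For all sets $C$ of $k$ centers in $[-\Delta,\Delta]^d$, $|\phi_Y(C)-\phi_{\mathcal X}(C)|=O(\epsilon)(\phi_{\mathcal X}(C)+kF)$.*

*Proof.* Points with $q_x=1$ contribute no randomness. All others have $w_x\theta(x)\le1/L$, and hence $w_x\le4|G|/L$ and $w_x\|x-c_G\|^2\le16F/L$. Chernoff bounds give the first two claims.

Fix $C$, and let $c_x$ be the anchor of $x$. Set $g(x)=\mathrm d(x,C)^2-\mathrm d(c_x,C)^2$ if $\mathrm d(c_x,C)\le4r(x)/\epsilon$, and $g(x)=0$ otherwise. By the triangle inequality,
$$\mathrm d(x,C)^2=(1\pm3\epsilon)\,\mathrm d(c_x,C)^2+g(x),\qquad|g(x)|\le48\,\theta(x)F/\epsilon.$$
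Also $\sum_x\mathrm d(c_x,C)^2=O(\phi_{\mathcal X}(C)+kF)$. By claim 1, the first terms therefore contribute only the permitted error.

In the weighted sample sum of $g$, each random term is $O(F/(\epsilon L))$, and the variance is $O(kF^2/(\epsilon^2L))$. By Bernstein's inequality, a deviation of $\epsilon kF$ has probability at most $2e^{-\Omega(\epsilon^4kL)}$.

To cover all $C$, we use the theorem of Narayanan & Nelson (2019). It gives a map $\psi$ from $\mathbb R^d$ to dimension $O(\epsilon^{-2}\log n)$ such that
$$\|x-y\|\le\|\psi(x)-\psi(y)\|\le(1+\epsilon)\|x-y\|\quad\text{for all }x\in\mathcal X,\ y\in\mathbb R^d.$$
Partition $\psi([-\Delta,\Delta]^d)$ into pieces of diameter at most $\epsilon^2/\sqrt n$, and choose one preimage in the box for each piece. This gives a set $\mathcal N$ with $\log|\mathcal N|=O(\epsilon^{-2}\log^2(nd\Delta/\epsilon))$. Replacing centers by their representatives changes either cost by a factor $1\pm O(\epsilon)$ and an additive $O(\epsilon^3)=O(\epsilon kF)$. A union bound over $\mathcal N^k$ proves claim 3. ∎

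**Lemma 3.** *The probes have expected cost $\tilde O(B)$, and*
$$\mathbb E\sum_x\hat\theta(x)=\tilde O\Big(k+\frac{kM}{\lambda^{t-1}}\Big),\qquad\mathbb E\sum_iau_i=\tilde O\Big(k+\frac{kM}{(\lambda a)^{t-1}}\Big).\tag{5}$$
*If $\Psi$ is good, then with probability $0.98$ we have $\hat\theta(x)\ge\theta(x)$ for all $x$ and $a(1+u_i)\ge s_i$ for all $i$. The claims about $u_i$ concern the case $a>1$.*

*Proof.* Fix a probe and let $\kappa=L^2kh\ge1$. Let $\mu_j$ be $\tau$ times the number of open points after round $j$. Then $\mathbb E\mu_0\le8kMh$.

Condition on the state before round $j$, and let $S$ be the set of points that write in that round. For an open point $x$, let $E_x$ be the event that $S\setminus\{x\}$ avoids the cube of $x$ and occupies at most $\kappa$ cubes. This event is necessary for $x$ to stay open, and it is independent of whether $x\in S$. At most $\kappa+1$ points $x\in S$ can satisfy $E_x$. Thus $p_j\tau\sum_x\mathbb P[E_x]\le\kappa+1$, so
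$$\mathbb E\mu_j\le2\kappa/p_j.$$
This gives (5). The expected number of names written in round $j$ is $p_j\mathbb E\mu_{j-1}=O(L^2k\lambda)$, and each name has $\tilde O(1)$ bits.

Now let $\Psi$ be good. Call a probe *matched* if $\sqrt{\tau F}/4<\rho\le\sqrt{\tau F}/2$. Draw the coins of all points for all rounds in advance, and consider a matched probe without its halting rule.

The projected data have $k$ centers of cost at most $2kF$. The cubes have side $\rho/\sqrt{d'}$. So a ball of radius $\rho/(2d'^{3/2})$ around a center meets at most $(1+1/d')^{d'}\le e$ cubes in expectation. At most $128d'^3k/\tau$ points lie outside these $k$ balls, and each of them ever writes with probability at most $h\tau/2$. The expected number of distinct cubes written is therefore at most $(e+64d'^3)kh$. By Markov's inequality, with probability $0.99$ none of the at most $2L|\mathcal T|$ matched probes halts.

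In a matched probe, a cube that contains a point with $\theta(x)=\tau$ contains at most $1/\tau$ points. With probability at least $h/2$, it is marked and none of its points ever writes. Given the grids, these events are independent across cubes and probes. When the event occurs, the points of score $\tau$ in the cube stay open.

For $h=1$, this shows that $\hat\theta(x)\ge\theta(x)$ except with probability $2^{-L}$. For $h=1/a$, it shows that $u_i$ dominates a sum of independent $[0,1]$-valued variables with mean at least $Ls_i/(2a)$. If $s_i>a$, a Chernoff bound gives $u_i\ge s_i/a$ except with probability $e^{-L/16}$. A union bound completes the proof. ∎

**Lemma 4.** *Suppose that $\Psi$ is good, that the conclusions of Lemma 2 hold, and that $N_i\ge L\max\{1,s_i\}$ for all $i$. From the messages in step 5 one can compute $k$ centers $C$ such that, with probability $0.9$,*
$$\phi_Y(C)\le(1+O(\epsilon))\,\phi_{\rm OPT}(Y)+O(\epsilon kF).$$

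*Proof.* The decoder first finds a partition $\mathcal P$ of $Y$ into at most $k$ parts with minimum projected cost. Its true cost about the centroids is at most $(1+O(\epsilon))\phi_{\rm OPT}(Y)$. It remains to estimate these centroids. We write $\mathcal P(x)$ for the part containing $x$.

*Choosing a plan.* A *plan* consists of a partition $\mathcal G$ of $Y$ and a set $I\subseteq Y$ such that, for every $i$,
$$\sum_{x\in Y_i}\frac{w_x}{w(\mathcal G(x))}\le\epsilon N_i,\qquad\sum_{x\in Y_i\setminus I}\frac{w_x}{w(\mathcal P(x))}\le\epsilon N_i.$$
Let $v(x)$ be the weighted mean of $\|x-y\|^2$ over $y\in\mathcal G(x)$. The *value* of the plan is $\epsilon\,\mathrm{cost}(\mathcal G)+\sum_{x\in I}w_xv(x)$. The projections determine every value up to a factor $1\pm\epsilon$. The decoder picks a plan of minimum projected value, a choice that does not depend on the random signs.

To bound that value, consider the partition into the sets $G\cap Y$, together with
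$$I=\{x:w(\mathcal P(x))\,\theta(x)\le\epsilon/|\mathcal T|\}.$$
Both sums above are then $O(|\mathcal T|/\epsilon)\sum_{x\in Y_i}w_x\theta(x)\le\epsilon N_i$, so this is a plan. There are at most $4\sum_x\theta(x)\le32k$ groups. Lemmas 1 and 2 thus give $\mathrm{cost}(\mathcal G)=O(kF)$ and $v(x)=O(|\mathcal T|\theta(x)F)$. Moreover, $\sum_{x\in I}w_x\theta(x)\le\epsilon k/|\mathcal T|$. Hence this plan, and therefore the chosen one, has value $O(\epsilon kF)$.

*Sketches.* Let $D$ be the matrix with rows $\sqrt{w_x}\,x$. For the chosen plan, let $U$ have one column per part $G\in\mathcal G$, with entries $\sqrt{w_x/w(G)}$ on $G$ and zeros elsewhere. Define $W$ in the same way from $\mathcal P$, and obtain $W'$ by zeroing its rows in $I$. Both $U$ and $W$ have orthonormal columns. In the Frobenius norm, $\|D-UU^\top D\|^2=\mathrm{cost}(\mathcal G)$.

The messages provide $S_jD$ for $L+1$ independent block-diagonal matrices $S_j$. Block $i$ has $N_i$ rows and independent entries $\pm N_i^{-1/2}$. For a random sign vector $\sigma$, the product $\langle\sigma,y\rangle\langle\sigma,z\rangle$ has mean $\langle y,z\rangle$ and variance at most $2\|y\|^2\|z\|^2$. So for $A\in\{U,W'\}$ and any fixed matrix $E$, with row blocks $A_i$ and $E_i$,
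$$\mathbb E\|A^\top(S_j^\top S_j-\mathrm{Id})E\|^2\le\sum_i\frac2{N_i}\|A_i\|^2\|E_i\|^2\le2\epsilon\|E\|^2.\tag{6}$$

*Decoding.* Set $Z_0=0$ and $Z_j=Z_{j-1}+UU^\top S_j^\top S_j(D-Z_{j-1})$ for $j\le L$. Then
$$Z_j-UU^\top D=UU^\top(S_j^\top S_j-\mathrm{Id})(D-Z_{j-1}).$$
By (6), the errors $e_j=\mathbb E\|Z_j-UU^\top D\|^2$ satisfy $e_j\le2\epsilon(\mathrm{cost}(\mathcal G)+e_{j-1})$. Since $e_0\le2nd\Delta^2$, we get $e_L=O(\epsilon kF)$.

With $Z=Z_L$ and $S=S_{L+1}$, compute $\Theta=W^\top Z+W'^\top S^\top S(D-Z)$. Then
$$\Theta-W^\top D=W'^\top(S^\top S-\mathrm{Id})(D-Z)-(W-W')^\top(D-Z).$$
The first term has expected squared norm at most $2\epsilon(\mathrm{cost}(\mathcal G)+e_L)$. The second involves only rows in $I$, and its expected squared norm is at most $2\sum_{x\in I}w_xv(x)+2e_L$. Both bounds are $O(\epsilon kF)$.

For each part $P$, output row $P$ of $\Theta$ divided by $\sqrt{w(P)}$. Assigning each part to its center costs exactly $\mathrm{cost}(\mathcal P)+\|\Theta-W^\top D\|^2$. Markov's inequality finishes the proof. ∎

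*Proof of Theorem 1.* If $a=1$, then $M\le\lambda^t/d$. By (5), $\mathbb E|Y|=\tilde O(B/d)$, so the last round costs $\tilde O(B)$.

If $a>1$, then $M\le\lambda^t$ and $M\le\lambda^ta^{t-1}/d$. By (5), $\mathbb E|Y|=\tilde O(B)$ and $\mathbb E\sum_iN_i=\tilde O(am+B/d)=\tilde O(B/d)$. The weights are powers of $4$, so each signed sum is an integer vector of $\tilde O(d)$ bits. The last round again costs $\tilde O(B)$.

Project the output centers onto $[-\Delta,\Delta]^d$, which increases no distance to a data point. By Lemmas 2–4, with probability at least $2/3$,
$$\phi_{\mathcal X}(C)\le\phi_{\rm OPT}(\mathcal X)+O(\epsilon)\big(\phi_{\rm OPT}(\mathcal X)+\delta V+\epsilon^2\big).$$

To remove the last term, move each center that is within distance $\epsilon$ of an integer point to that point. This multiplies the cost by at most $(1-\epsilon)^{-2}$. If $\phi_{\rm OPT}(\mathcal X)+\delta V\ge\epsilon^2$, the last term is absorbed by the others. Otherwise $\phi_{\rm OPT}(\mathcal X)=0$, because a positive optimum on integer data is at least $1/2$. The cost before the move is then $O(\epsilon^3)\le\epsilon^2$, so the cost after it is zero. Rescaling $\epsilon$ proves the theorem. ∎

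### Proof of Theorem 2

Lemma 5 collects facts about Hellinger distance. Lemma 6 bounds the effect of one rare item on the transcript. We then apply it to all items of the hard instance.

Let $H^2(P,Q)=1-\sum\sqrt{PQ}=\frac12\sum(\sqrt P-\sqrt Q)^2$. Recall that $H$ is a metric. Its square is jointly convex, is subadditive over products, and does not increase under processing.

Recall also that $\mathrm{KL}\ge2H^2$. Suppose a bit equals $1$ with probability $p\le1/2$ and selects whether a message has law $P$ or $Q$. By the triangle inequality through the mixture, the message carries at least $pH^2(P,Q)$ nats about the bit.

**Lemma 5.** *For every event $E$,*
$$P(E)\le2Q(E)+4H^2(P,Q),\qquad Q\big(P/Q\notin[\tfrac14,4]\big)\le8H^2(P,Q).\tag{7}$$
*Now let $P$ and $Q$ be laws of a finite sequence. Let $h_s$ be the squared Hellinger distance between the conditional laws of term $s$ given the past. Then*
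$$H^2(P,Q)\le10\,\mathbb E_Q\sum_sh_s.\tag{8}$$
*For stopping times $\sigma'\le\sigma$, the distances between the stopped laws satisfy*
$$H^2_\sigma\le3H^2_{\sigma'}+2Q(\sigma'<\sigma).\tag{9}$$

*Proof.* Both parts of (7) follow from the sum-of-squares formula. For (9), continuing past $\sigma'$ lowers $\sum\sqrt{PQ}$ by at most $\sqrt{P(\sigma'<\sigma)Q(\sigma'<\sigma)}$, and (7) applies.

Inequality (8) is of a known type (Jayram, 2009), and we include a proof. Let $\Lambda_s$ be the likelihood ratio $P/Q$ of the first $s$ terms. Then $\mathbb E_Q[\sqrt{\Lambda_s}\mid\text{past}]=\sqrt{\Lambda_{s-1}}(1-h_s)$. Stop as soon as $\Lambda_s>4$. The stopped laws have squared distance $H_*^2\le2\mathbb E_Q\sum_sh_s$. On prefixes with ratio above $4$ we have $\sqrt{PQ}\le2(\sqrt P-\sqrt Q)^2$, so continuing them adds at most $4H_*^2$. ∎

**Lemma 6.** *Let $R\ge2$, $p_0\le1/8$ and $p_j=p_0R^{-j}$. Consider $t'$ rounds of a protocol with private randomness. Each machine in a fixed pool has an input $x_i\in\mathcal Z\cup\{\emptyset\}$, and the other machines have no input. Let $P_x$ be the law of the transcript, and let $\nu$ be this law when all inputs are $\emptyset$.*

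*For $j<t'$ and $z\in\mathcal Z$, let $I_j(z)$ be the mutual information between the inputs and the transcript when each pool machine independently receives $z$ with probability $p_j$ and $\emptyset$ otherwise. Then there are numbers $e_i(z),\beta(z)\ge0$ such that*
$$p_{t'}\sum_ie_i(z)+\beta(z)=O\Big(\frac1R\sum_{j<t'}I_j(z)\Big)$$
*and, for every input $x$,*
$$H^2(P_x,\nu)=O\Big(\sum_{i:x_i\ne\emptyset}e_i(x_i)+\sum_{z\text{ occurring in }x}\beta(z)\Big).$$

*Proof.* The probability of a transcript prefix $\pi$ factors as $\prod_i\alpha_i(\pi,x_i)$. Fix $z$, and put $\Lambda_i(\pi)=\alpha_i(\pi,z)/\alpha_i(\pi,\emptyset)$. Let $P_j$ be the transcript law in the definition of $I_j(z)$, and let $\pi^j$ denote the first $j$ rounds.

Call $\pi^{s-1}$ *$z$-typical* if $P_j(\pi^j)\ge\nu(\pi^j)/4>0$ for all $j<s$. Call machine $i$ *live* in round $s$ if, in addition, $\Lambda_i(\pi^j)\in[1/4,4]$ for all $j<s$. Let $h_{is}$ be the squared Hellinger distance between its round-$s$ messages on inputs $z$ and $\emptyset$, given $\pi^{s-1}$. Define
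$$e_{is}(z)=\mathbb E_\nu\big[h_{is}\mathbf 1\{i\text{ is live in round }s\}\big],\qquad e_i(z)=\sum_{s\le t'}e_{is}(z).$$
Let $\beta(z)$ be the $\nu$-probability that some prefix of fewer than $t'$ rounds is not $z$-typical.

*Round $s$ is paid for at level $s-1$.* At that level, the inputs remain independent given $\pi^{s-1}$. A live machine holds $z$ with conditional probability in $[p_{s-1}/4,1/2]$. Its message therefore carries at least $p_{s-1}h_{is}/4$ nats about its input. A typical prefix has at least a quarter of its $\nu$-probability. The chain rule gives
$$\sum_ie_{is}(z)\le16\,I_{s-1}(z)/p_{s-1}.\tag{10}$$

*Distance while the transcript is typical.* Fix $x$, a number $j\le t'$ and a set of values that includes those in $x$. Let $\sigma$ stop at the first prefix that is atypical for one of these values, or after round $j$ at the latest. We claim that
$$H^2_\sigma(P_x,\nu)=O(E),\qquad\text{where }E=\sum_{i:x_i\ne\emptyset}\sum_{s\le j}e_{is}(x_i).\tag{11}$$

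For $x_i\neq\emptyset$, let $\sigma_i$ be the earlier of $\sigma$ and the first time that $\Lambda_i$, taken for the value $x_i$, leaves $[1/4,4]$. Suppose first that only machine $i$ receives its input. The likelihood ratio against $\nu$ is then $\Lambda_i$, so (7) and (8) give $\nu(\sigma_i<\sigma)\le80\sum_{s\le j}e_{is}(x_i)$.

Let $\sigma'$ be the minimum of $\sigma$ and all $\sigma_i$. Up to $\sigma'$, every machine with an input is live, so (8) gives $H^2_{\sigma'}(P_x,\nu)\le10E$. Since $\nu(\sigma'<\sigma)\le80E$, (9) proves (11).

*Atypical transcripts are rare.* Use the value set $\{z\}$ and average (11) over the inputs of level $j$. By convexity and (10),
$$H^2_\sigma(P_j,\nu)=O\Big(\sum_{s\le j}R^{s-1-j}I_{s-1}(z)\Big).$$
By (7), the same bound holds for the $\nu$-probability that the transcript first becomes atypical after round $j$. Summing over $j$ gives the bound on $\beta(z)$. The bound on $p_{t'}\sum_ie_i(z)$ follows from (10).

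Finally, apply (11) with $j=t'$ and exactly the values in $x$. Passing to the full transcript by (9) gives the second claim. ∎

*Proof of Theorem 2.* Put $c_0=10^{-3}$ and $b=\lfloor d/10\rfloor$. Run a constant number of copies of the protocol in parallel and take the union of their outputs. This multiplies the cost by a constant. We may therefore assume failure probability at most $c_0$ and at most $2^{b/4}$ output centers.

Let $B$ be the resulting cost. With self-delimiting messages, the transcript has a prefix-free encoding of expected length at most $3B+1$.

**Step 1: Codewords.** Define
$$M_0=\min\{m,\lfloor c_0/\delta\rfloor\},\quad q=\min\{\lfloor m/M_0\rfloor,\lfloor c_0k\rfloor\},\quad K=q\lfloor c_0k/q\rfloor,\quad V=2KM_0d.$$
Then $M_0=\Theta(M)$ and $K=\Theta(k)$.

By Hoeffding's inequality, a greedy choice gives at least $e^{d/8}/2$ vectors in $\{\pm1\}^d$ with pairwise distances at least $\sqrt d$. Select from them disjoint sets $\mathcal Z_1,\dots,\mathcal Z_K$ of size $2^b$. A codeword is *hit* if an output center is at distance less than $\sqrt d/2$ from it. Each center hits at most one codeword. If the optimum is zero and the protocol succeeds, at most $4\delta V/d\le8c_0K$ stored codewords are missed.

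Consider $N\ge1$ independent codewords, each uniform in one of the sets $\mathcal Z_g$. Suppose that the output depends on them only through a string $y$. A union bound over strings and subsets gives
$$\mathbb P\big[|y|\le Nb/8\text{ and at least half are hit}\big]\le2^{Nb/8+1}\,2^N\,2^{-3Nb/8}\le2^{2-b/4}.\tag{12}$$

Give one machine a random codeword from each $\mathcal Z_g$ together with its negative, and put all other points at the origin. The optimum is zero. Applying (12) to the encoded transcript shows that $B=\Omega(kd)$.

**Step 2: The hard distribution.** Take $t'\in\{t-1,t\}$, an integer $f\ge1$ and $R\ge2$ such that
$$16fR^{t'}\le M_0.\tag{13}$$
Form $q$ disjoint pools of $M_1=f\lfloor M_0/f\rfloor$ machines, and assign $K/q$ of the items $g=1,\dots,K$ to each pool. Put $p=f/M_1$ and $p_j=pR^{t'-j}\le1/8$. Make the following random choices independently.

- Item $g$ gets a level $J_g$. With probability $1/2$ it is $t'$, and otherwise it is uniform in $\{0,\dots,t'\}$. Items of level $t'$ are called *rare*.
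- Each machine in the pool of $g$ *holds* $g$ with probability $p_{J_g}$. Let $A_g$ be the set of holders.
- Item $g$ has a *common value* $Z_g$ and, for each machine $i$, a *private value* $Z_{ig}$. All are uniform in $\mathcal Z_g$.
- Each pool is divided into fixed blocks of $f$ machines. With probability $1/2$ a block has one uniformly chosen *special* machine, and otherwise it has none.

A holder $i$ of $g$ stores the pair $\pm Z_{ig}$ if $i$ is special and $g$ is rare. Otherwise it stores $\pm Z_g$. A non-holder in the pool stores two copies of the origin. Pad the data to $n$ points with further copies of the origin. The mean is zero and $\phi_{\mathcal X}(\{0\})\le V$.

Let $N$ be the number of stored private values. A pool has at most $1/p$ special machines. Hence $K/4\le\mathbb EN\le K$ and $\mathbb EN^2\le2K^2$. If $N\le k/4$, there are at most $k$ distinct points and the optimum is zero. Also $\mathbb E[N\mathbf 1\{N>k/4\}]\le8c_0K$. Accounting for this case, for failure of the protocol and for the permitted additive error, we get
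$$\mathbb E[\text{number of missed private values}]\le17c_0K\le\mathbb EN/8.\tag{14}$$

**Step 3: One item at a time.** Let $\Pi$ be the first $t'$ rounds. Condition on the shared randomness, the special machines, all levels and all values. By the chain rule, the informations $I(A_g;\Pi\mid A_1,\dots,A_{g-1})$ have an expected sum of at most $3B+1$.

Let $\omega_g$ consist of the shared randomness, the special machines, the levels and values of all other items, and $A_1,\dots,A_{g-1}$. Given $\omega_g$, the holder indicators of later items act as private randomness. So Lemma 6 applies to item $g$. At every level $j<t'$, all holders store the common value, as the definition of $I_j$ requires.

With $z$ uniform in $\mathcal Z_g$, put $\eta_g(\omega_g)=\mathbb E_z[p\sum_ie_i(z)+\beta(z)]$. Each level has probability at least $1/(2t+2)$, so
$$\eta:=\frac1K\sum_g\mathbb E\,\eta_g=O\Big(\frac{tB}{kR}\Big).\tag{15}$$

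Suppose that $g$ is rare. Its inputs involve one common value and, in expectation, at most one private value. Lemma 6 gives
$$\mathbb E_xH^2(P_x,\nu)=O(\eta_g).\tag{16}$$
If we also condition on whether a given special machine $i$ holds $g$, the bound becomes $O(\eta_g+\mathbb E_ze_i(z))$.

**Step 4: The term $kM^{1/t}$.** Take $t'=t$ and $f=1$. An item has a stored private value with probability at least $(1-e^{-1/2})/2>0.19$. If the transcript were drawn from $\nu$, independently of the inputs for this item, some such value would be hit with probability at most $2^{-3b/4}$. By (7) and (16), the true probability is at most $2^{1-3b/4}+O(\mathbb E\eta_g)$.

Thus (14) forces $\eta=\Omega(1)$. This contradicts (15) when $R$ is a large enough constant times $tB/k$. For that $R$, condition (13) must fail. Hence
$$M\le\big(O(tB/k)\big)^t.\tag{17}$$

**Step 5: A machine cannot tell whether it is special.** Take $t'=t-1$, and let $i$ be a uniformly random pool machine. Let $U$ be the vector of its inputs for the rare items, and let $n_i$ be the number of rare items that it holds. The variable $n_i$ is binomial with mean $\bar n\in[pK/(2q),pK/q]$. Either $q=K$ or $qM_1\ge m/4$, so $\bar n\le\max\{1,kf/m\}$.

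Let $P_{\rm sp}$ be the law of the experiment given that $i$ is special. Let $P_{\rm ord}$ be the law given that its block has no special machine. The *context* consists of $i$, the shared randomness, the special machines of other blocks, all levels, and the common values of the items that are not rare. It has the same law in both cases. Given the context, $U$ also has the same product law $\mu$ in both cases.

Under $P_{\rm sp}$, define a second vector $\tilde U$ using fresh holder indicators and the *common* values of the rare items. It too has law $\mu$. Let $P_0$ be the law in which the context and $\Pi$ are drawn as in $P_{\rm sp}$, and the vector is then drawn afresh from $\mu$. Let $H_1^2$ and $H_2^2$ be the squared distances from $P_0$ to the laws of $(\text{context},\Pi,U)$ and $(\text{context},\Pi,\tilde U)$ under $P_{\rm sp}$. We claim that
$$H_1^2+H_2^2=O(\bar n\eta).\tag{18}$$

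Apply (8) with $Q=P_{\rm sp}$, revealing the context, then $\Pi$, then the coordinates $U_g$ in order. By convexity, the term for a rare item $g$ only increases if we condition on all of $\omega_g$. It then equals the squared distance between the law of $(U_g,\Pi)$ and the product of its marginals.

Compare both of these laws with the product of the law of $U_g$ and the law of $\Pi$ given $U_g=\emptyset$. By the triangle inequality and data processing, the term is at most
$$4p\,\mathbb E_zH^2\big(\mathrm{law}(\Pi\mid U_g=z),\ \mathrm{law}(\Pi\mid U_g=\emptyset)\big).$$
By convexity and Step 3, this is $O(p)(\eta_g+\mathbb E_ze_i(z))$. The same argument applies to $\tilde U$, where $\tilde U_g=z$ means conditioning on $Z_g=z$.

Each machine is special with probability $1/(2f)$, and a pool has at most $1/p$ special machines. Summing over the pool of $g$ therefore gives
$$\sum_i\mathbb E\big[\eta_g+\mathbb E_ze_i(z)\ \big|\ i\text{ special}\big]\le\frac{4f}{p}\,\mathbb E\eta_g=4M_1\mathbb E\eta_g.$$
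Summing over $g$ and dividing by $qM_1$ proves (18).

Next we relate $P_{\rm ord}$ to $P_{\rm sp}$. Fix the context. Given $U=u$ and the vector $Z$ of rare common values, the probability of a transcript $\pi$ factors as $\alpha(\pi,u)\,\alpha'(\pi,Z)$. The first factor belongs to machine $i$ and the second to all other machines. Both are the same under the two laws. Consequently,
$$P_{\rm ord}(\pi,u)=P_{\rm sp}(\pi,u)\,\gamma(\pi,u),\qquad\gamma(\pi,u)=\frac{\mathbb E[\alpha'(\pi,Z)\mid\tilde U=u]}{\mathbb E\,\alpha'(\pi,Z)}=\frac{P_{\rm sp}(\tilde U=u\mid\pi)}{\mu(u)}.\tag{19}$$
Two applications of (7) give
$$P_{\rm sp}(\gamma<1/4)\le2P_0(\gamma<1/4)+4H_1^2\le16H_2^2+4H_1^2.\tag{20}$$

**Step 6: The last round.** Given the context, $\Pi$ and $U$, the last message of machine $i$ has the same law under $P_{\rm sp}$ and $P_{\rm ord}$. Under $P_{\rm sp}$, given the context and $\Pi$, the other last messages are independent of $U$ and of this message. Extend $P_0$ to the last round by these same conditional laws. This leaves $H_1$ unchanged.

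Define two events, both of which require $n_i\ge\max\{1,\bar n/2\}$:

- $E_{\rm hit}$: at least half of the values in $U$ are hit;
- $E_{\rm long}$: the last message of machine $i$ has more than $n_ib/8$ bits.

By (14), the expected number of missed values in $U$ under $P_{\rm sp}$ is at most $\bar n/8$. Hence $\mathbb E_{\rm sp}[n_i\mathbf 1_{E_{\rm hit}}]\ge\bar n-\bar n/2-\bar n/4$. Since $\mathbb En_i^2\le\bar n+\bar n^2$, the Cauchy–Schwarz inequality gives
$$P_{\rm sp}(E_{\rm hit})\ge\min\{1,\bar n\}/32.$$
Under $P_0$, the values in $U$ affect the output only through the last message of machine $i$. By (12),
$$P_0(E_{\rm hit}\setminus E_{\rm long})\le2^{2-b/4}\min\{1,\bar n\}.$$

Suppose that $\eta\max\{1,\bar n\}$ is below a small enough constant. Combining the last two bounds with (7) and (18)–(20), we obtain
$$P_{\rm ord}(E_{\rm long})\ge\frac14\Big(P_{\rm sp}(E_{\rm long})-P_{\rm sp}(\gamma<1/4)\Big)=\Omega(\min\{1,\bar n\}).$$
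Each block has no special machine with probability $1/2$. Summing the expected message lengths over all pool machines gives
$$B=\Omega(qM_1\bar n\,b)=\Omega(kfd).$$

Now choose $f=\lceil C_1B/(kd)\rceil$, with $C_1$ so large that this conclusion is false. By Step 1, $f=O(B/(kd))$. Choose $R=C_2\,t\,(B/k)\max\{1,kf/m\}$, with $C_2$ so large that $R\ge2$ and (15) gives the required bound on $\eta$. Then (13) must fail. Hence
$$M\le\frac1d\,\big(O(tB/k)\big)^t\max\Big\{1,\frac B{md}\Big\}^{t-1}.\tag{21}$$

Let $B'$ be a large enough constant times $tB$. Step 1 gives $B'\ge kd$, while (17) and (21) give $\Gamma(B')\ge M$. Therefore $B'\ge B^*$. ∎
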